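# How Fast Can We Learn to Simulate? Worst-Case Rates of Generative Metamodeling via Polynomial Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-regression-based generative metamodeling (QRGMM) replaces a slow simulator with a fast random generator fitted to $n$ offline runs. Its known rate, $n^{-1/2}$, concerns quantiles at central levels. We study the expected Kolmogorov distance between the output distributions of the trained generator and the simulator, when the covariates are uniform on a cube and the regression uses all polynomials of degree at most $r\ge2$. Let $k=\lfloor r/2\rfloor$. We construct a correctly specified simulator whose error is at least of order $n^{-1/(2k+2)}$ at every interior covariate value, however many quantile levels are used. For quadratic and cubic bases, the simulator is $Y(x)=(U-x)^3+x^3$ and the order is $n^{-1/4}$. For the covariate-averaged error, the exponent cannot be improved even under the usual regularity assumptions. With one covariate and at least $\sqrt n$ levels, we prove a matching upper bound, up to logarithms, for all correctly specified simulators with continuous, strictly increasing quantile functions. In that setting, a specification error $\eta$ is amplified to $\eta^{1/(k+1)}$ in the worst case, again up to logarithms. With several covariates, our upper bound under correct specification is $n^{-1/(r+3)}\log n$.

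## 1. Introduction

Simulation models often cannot be run in the time between observing a covariate and making a decision. Hong et al. (2023) propose to use offline runs to train a *generative metamodel*, which imitates the simulator's random output. Their algorithm, QRGMM, fits quantile regressions on a grid with spacing $1/m$, interpolates the fits, and evaluates the result at a uniform random number.

Under a correctly specified linear quantile model and regularity assumptions, they prove convergence in distribution. They also obtain the rate $O_{\mathbb P}(n^{-1/2})+O(1/m)$ for quantiles in a fixed central range of levels. On a correctly specified linear test problem, their measured Kolmogorov error decays roughly as $n^{-1/2}$. They point out that the theory carries over to basis expansions, and their other experiments use quadratic and cubic polynomial bases.

*Does the root-$n$ rate hold for the generated distribution itself?* With polynomial bases it does not. Let $U$ be uniform on $(0,1)$ and consider
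$$Y(x)=(U-x)^3+x^3=U^3-3U^2x+3Ux^2,\qquad x\in[0,1].$$
Every conditional quantile is a quadratic in $x$. Near level $\tau$, the quantile curves are pinched together at $x=\tau$, so the pinch passes through every covariate value as $\tau$ varies. Informally, sampling noise changes the fitted slope at the pinch by some $b\asymp n^{-1/2}$. With $t=U-x$, the generator then returns about $t^3+bt$ in place of $t^3$. This displaces probability mass of order $\sqrt{|b|}\asymp n^{-1/4}$.

Our first contribution is a rigorous lower bound of order $n^{-1/(2k+2)}$ for every degree $r\ge2$, where $k=\lfloor r/2\rfloor$ (Theorem 1). It holds for any number of uniformly distributed covariates and any $m$, with or without rearrangement. The example has an unbounded density, but the assumptions of Hong et al. do not remove the difficulty. Under those assumptions, the covariate-averaged error obeys the same lower bound along a subsequence, up to an arbitrarily slowly vanishing factor (Theorem 2).

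Our second contribution is an upper bound that needs no density or moment condition (Theorem 4). For one covariate and $m\ge\sqrt n$, it shows that the example is a worst case up to logarithms. For several covariates, the worst-case exponent lies between $1/(r+3)$ and $1/(2k+2)$.

Our third contribution concerns misspecification. A simulator within average Kolmogorov distance $\eta$ of the model can produce an error of order $\eta^{1/(k+1)}$ (Theorem 3). For one covariate and $m\ge\sqrt n$, this is also sharp up to logarithms.

The closest earlier results treat regular quantile levels or other losses. Chernozhukov et al. (2010) give limit theory for distribution functions obtained from estimated quantile curves under nondegeneracy conditions. Liang and Zhang (2026) retain the central rate of QRGMM with fewer levels. Schmidt-Hieber and Zamolodtchikov (2024) find minimax Wasserstein rates over smoothness classes. Knight (1998) studies nonstandard rates of median regression under irregular densities, and Angrist et al. (2006) describe misspecified quantile regression as a weighted approximation. To our knowledge, the dependence of the distributional rate on the polynomial degree is new.

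Section 2 sets up the problem, and Sections 3 and 4 give the lower and upper bounds. Section 5 shows that another fitting criterion converges faster, and Section 6 concludes. All proofs are in the supplementary materials.

## 2. Problem Formulation

### 2.1. Framework

Let $\mathcal X=[0,1]^d$. Let $\mathcal P_r$ be the space of polynomials of total degree at most $r$, and let $p$ be its dimension. Throughout,
$$r\ge2,\qquad k=\lfloor r/2\rfloor,\qquad N=2k+1.$$
We write $\|\cdot\|$ for the supremum norm on $\mathcal X$ and $|A|$ for Lebesgue measure. Unmarked integrals are over $\mathcal X$. Positive constants $c,C$ may change between lines and depend only on $r,d$ unless stated otherwise.

A *model* is a function $Q(\tau|x)$ that belongs to $\mathcal P_r$ for each $\tau\in(0,1)$ and is continuous and strictly increasing in $\tau$ for each $x$. Let $F_Q(\cdot|x)$ be the distribution function of $Q(U|x)$. The class $\mathcal M(\eta)$ consists of simulators with continuous conditional distribution functions $F(\cdot|x)$ such that
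$$\int\sup_y|F(y|x)-F_Q(y|x)|\,dx\le\eta$$
for some model $Q$. Correct specification corresponds to $\eta=0$.

The data $(X_i,Y_i)_{i\le n}$ are independent, with $X_i$ uniform on $\mathcal X$ and $Y_i\sim F(\cdot|X_i)$. Take any measurable choice
$$\tilde Q(\tau|\cdot)\in\arg\min_{f\in\mathcal P_r}\sum_{i=1}^n\rho_\tau(Y_i-f(X_i)),\qquad \rho_\tau(u)=u(\tau-\mathbb I\{u\le0\}).$$
For $m\ge2$, QRGMM interpolates these fits linearly between the levels $\tau_j=j/m$, $1\le j<m$, and extends them as constants beyond the end levels. Call the result $\hat Q$. The rearranged version first sorts the fitted values at each $x$. Our results cover both versions.

Let $\hat F(\cdot|x)$ be the distribution function of $\hat Q(U|x)$ given the data, and define
$$D_{n,m}(x)=\sup_y|\hat F(y|x)-F(y|x)|,\qquad R_{n,m}(F)=\mathbb E\int D_{n,m}(x)\,dx.$$

**Remark 1.** The quantity $D_{n,m}$ is the error of one trained metamodel, as measured in the experiments of Hong et al. By Jensen's inequality, our upper bounds also apply to the output law averaged over training sets. We do not claim lower bounds for that averaged law.

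### 2.2. Preliminaries

Given a model $Q$, define the *quantile error* and the *level error* by
$$\Delta_\tau(x)=\tilde Q(\tau|x)-Q(\tau|x),\qquad g_\tau(x)=F_Q(\tilde Q(\tau|x)|x)-\tau.$$
They have the same sign. We call the fits *$\delta$-balanced* if
$$\Big|\int\varphi g_\tau\Big|\le\delta\|\varphi\|\qquad\text{for all }\varphi\in\mathcal P_r,\ \tau\in(0,1).\tag{1}$$

With $P$ and $P_n$ the population and empirical measures, put
$$Z_n(\varphi,f,\tau)=(P-P_n)\big[\varphi(X)(\mathbb I\{Y\le f(X)\}-\tau)\big],\qquad \zeta_n=\frac pn+\sup|Z_n|.$$
The supremum is over $\tau\in(0,1)$ and $\varphi,f\in\mathcal P_r$ with $\|\varphi\|\le1$. The next lemma is standard; see Duchi (2025) for closely related coverage bounds.

**Lemma 1.** *Let $F\in\mathcal M(\eta)$. Then $\mathbb E\zeta_n\le Cn^{-1/2}$. Almost surely, for all $\varphi\in\mathcal P_r$ and $\tau$,*
$$\Big|\int\varphi(x)\big[F(\tilde Q(\tau|x)|x)-\tau\big]dx-Z_n(\varphi,\tilde Q(\tau|\cdot),\tau)\Big|\le\frac pn\|\varphi\|.$$
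*In particular, the fits are $(\zeta_n+\eta)$-balanced.*

**Lemma 2.** *There is $a_0=a_0(r,d)\ge1$ such that $\delta$-balanced fits satisfy*
$$\|\Delta_\tau\|\le2\|Q(\tau+a|\cdot)-Q(\tau-a|\cdot)\|\qquad\text{whenever }a\ge a_0\delta,\ a<\tau<1-a.$$

The last lemma passes from the grid to the generated distribution.

**Lemma 3.** *Fix $x$. The following hold for arbitrary fitted values.*

*(a) If $w\ge0$ and $\tilde Q(\tau_j|x)>y$ for all but $b$ of the indices with $\tau_j\ge w$, then $\hat F(y|x)\le w+(2b+1)/m$.*

*(b) If $|g_{\tau_j}(x)|\le\varepsilon$ for all but $b$ indices, then $\sup_y|\hat F(y|x)-F_Q(y|x)|\le\varepsilon+(2b+1)/m$.*

*(c) Always, $\sup_y|\hat F(y|x)-F_Q(y|x)|\ge1/(2m)$.*

## 3. Lower Bounds

### 3.1. Moving Pinches

A model has a *moving pinch* on $J=(\alpha,\alpha+\gamma)\subseteq(0,1)$ if it is Lipschitz in $\tau\in(0,1)$, uniformly in $x$, and for some function $B$,
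$$Q(\tau|x)=B(x)+t^N\quad(\tau\in J),\qquad t:=\tau-\alpha-\gamma x_1.$$
The basic example, which has degree $2k\le r$ in $x$, is
$$Q_0(\tau|x)=(\tau-x_1)^N+x_1^N.\tag{2}$$

Fix $x^*\in\mathcal X$ with $0<x_1^*<1$. Set $\tau^*=\alpha+\gamma x_1^*$ and $\rho=\gamma\min(x_1^*,1-x_1^*)/2$. In this subsection, constants and the meaning of "small" may also depend on $Q$ and on a lower bound for $\rho$.

**Lemma 4.** *Suppose $Q$ has a moving pinch and the fits are $\delta$-balanced, with $\delta$ small. Put $h=\delta^{1/(k+1)}$. For each $\tau$ with $|\tau-\tau^*|\le\rho$, we have $\|g_\tau\|\le Ch$, and there is $S_\tau\in\mathcal P_{r-k}$ such that*
$$|Nt^kg_\tau(x)-S_\tau(x)|\le\frac{C\delta h}{|t|+h}\qquad(x\in\mathcal X).\tag{3}$$

Thus the level error has a pole of order $k$ at the pinch, cut off at distance $h$. A single moment of $g_\tau$ determines the strength of this pole at $x^*$. Let $K\in\mathcal P_{r-k}$ be the polynomial with $\int KS=S(x^*)$ for all $S\in\mathcal P_{r-k}$, and define
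$$\varphi^*(x)=\gamma^k(x_1^*-x_1)^kK(x)\in\mathcal P_r\setminus\{0\}.$$

**Proposition 1.** *Fix $\theta\in(0,1]$. In the setting of Lemma 4, suppose that $\int\varphi^*g_\tau\ge\theta\delta$ whenever $|\tau-\tau^*|\le\delta^{1/N}$. If $\delta$ is small enough, depending also on $\theta$, then for every $m\ge2$,*
$$\sup_y|\hat F(y|x^*)-F_Q(y|x^*)|\ge c_\theta\,\delta^{1/(k+1)}.$$

### 3.2. Establishing the Lower Bound

Sampling noise supplies the moment required by Proposition 1, with $\delta\asymp n^{-1/2}$.

**Theorem 1.** *Let $F=F_Q$, where $Q$ has a moving pinch, for example $Q=Q_0$. For every $x^*\in\mathcal X$ with $0<x_1^*<1$, there is $c=c(Q,x^*,r,d)>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\Big(\inf_{m\ge2}D_{n,m}(x^*)\ge cn^{-1/(2k+2)}\Big)\ge\frac18.$$
*Consequently, $\liminf_n n^{1/(2k+2)}\inf_mR_{n,m}(F)>0$.*

For a basis $\mathbf b(x)$ of $\mathcal P_r$, Assumptions 1–3 of Hong et al. require the following.

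1. The conditional quantiles are linear in $\mathbf b(x)$, with coefficients continuous in $\tau$.
2. The conditional densities $f$ exist and have a common support. Moreover, $f(Q(\tau|x)|x)$ is bounded away from zero and infinity, uniformly in $x$ and locally uniformly in $\tau\in(0,1)$.
3. The empirical Gram matrices of the $\mathbf b(X_i)$, unweighted and weighted by $f(Q(\tau|X_i)|X_i)$, converge almost surely to positive definite limits, locally uniformly in $\tau$. Also, $\max_i|\mathbf b(X_i)|=o(\sqrt n)$.

Example (2) violates the second condition. That condition does, however, permit increasingly sharp pinches at levels approaching one.

**Theorem 2.** *For every positive sequence $\omega_n\to0$, there is a single simulator $F\in\mathcal M(0)$, with bounded outputs and satisfying these three assumptions, such that*
$$\inf_{m\ge2}R_{n,m}(F)\ge\omega_n\,n^{-1/(2k+2)}\qquad\text{for infinitely many }n.$$

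This is consistent with the root-$n$ rate on each fixed central range of levels. It shows that this rate does not extend to the whole distribution.

### 3.3. Misspecification

A small specification error can supply the same moment as sampling noise.

**Theorem 3.** *There are $n_0$ and $\eta_0>0$, depending only on $r,d$, such that for $n\ge n_0$, $0\le\eta\le\eta_0$ and $m\ge2$,*
$$\sup_{F\in\mathcal M(\eta)}R_{n,m}(F)\ge c\,(n^{-1/2}+\eta)^{1/(k+1)}.$$

## 4. Upper Bounds

### 4.1. Reduction to Controlled Errors

Without density bounds, a small quantile error need not give a small level error. We show that monotonicity in $\tau$ provides a substitute for such bounds, on average over the grid.

Call a measurable $g:\mathcal X\to[-1,1]$ *$\kappa$-controlled* if there are $s>0$ and $\Delta,q\in\mathcal P_r$, with $\|\Delta\|\le2$, $q\ge0$ and $\|q\|=1$, such that:

- (C1) $|\int\varphi g|\le\kappa\|\varphi\|$ for all $\varphi\in\mathcal P_r$;
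- (C2) $g\Delta\ge0$ and $\min(|g|,s)\,q\le\kappa|\Delta|$;
- (C3) either $g\ge-s$ everywhere or $g\le s$ everywhere.

**Proposition 2.** *Let $Q$ be any model. Suppose the fits are $\delta$-balanced, with $1/m\le\delta\le\delta_0(r,d)$. For all but $C\delta m$ indices $j$, there is a $\kappa_j$-controlled function $g_j'$ with $\int|g_{\tau_j}-g_j'|\le\kappa_j$. Summing over these indices,*
$$\frac1m\sum_j\kappa_j\le C\delta\log^2(1/\delta).$$

**Proposition 3.** *Let $g$ be $\kappa$-controlled and let $\varepsilon>0$.*

*(a) In every dimension, $|\{|g|>\varepsilon\}|\le C(\kappa/\varepsilon)^{2/(r+1)}$.*

*(b) Let $d=1$ and $\sigma(x)=x(1-x)$. If $h=|\{\sigma|g|>\varepsilon\}|$ is positive, then $\varepsilon h^k\le C\kappa\log(e/h)$.*

Part (a) tests (C1) against $\Delta$. Part (b) obtains the sharp exponent by testing against the remainder of $\Delta$ modulo a degree-$k$ polynomial that locates the pinches.

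### 4.2. Establishing the Rate of Convergence

**Theorem 4.** *Let $e_n=n^{-1/2}+\eta+1/m$ and $\mathcal L=\log(2+1/e_n)$. For every $F\in\mathcal M(\eta)$,*
$$R_{n,m}(F)\le\begin{cases}C\,e_n^{1/(k+1)}\mathcal L^2,&d=1,\\[2pt] C\,e_n^{2/(r+3)}\mathcal L,&d\ge2.\end{cases}$$

**Corollary 1.** *Let $d=1$, $n\ge n_0$, $\eta\le\eta_0$ and $m\ge\sqrt n$. Then*
$$c\,(n^{-1/2}+\eta)^{1/(k+1)}\le\sup_{F\in\mathcal M(\eta)}R_{n,m}(F)\le C\,(n^{-1/2}+\eta)^{1/(k+1)}\mathcal L^2.$$

For one covariate, the choice $m\approx\sqrt n$ recommended by Hong et al. therefore attains the best worst-case exponent available to QRGMM. Under correct specification, accuracy $\varepsilon$ takes $\varepsilon^{-(2k+2)}$ runs in the worst case, up to logarithms.

## 5. Discussion on the Fitting Criterion

The dependence on the degree comes from fitting by the pinball loss. To see this, we replace that loss by residual sign tests, in the spirit of Rousseeuw and Hubert (1999) and Dümbgen and Johns (2004). Put
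$$t_n(A)=C_*\Big(\sqrt{|A|\log n/n}+\log n/n\Big).$$
At level $\tau_j$, choose any $f\in\mathcal P_r$ satisfying
$$\big|P_n[\mathbb I\{X\in A\}(\mathbb I\{Y\le f(X)\}-\tau_j)]\big|\le t_n(A)\quad\text{for all }A=\{\varphi>0\},\ \varphi\in\mathcal P_r.\tag{4}$$
If there is none, take $f=0$. The online stage is unchanged.

**Proposition 4.** *If $C_*=C_*(r,d)$ is large enough and $n\ge2$, this metamodel has risk at most $C(\log n/n)^{1/3}+1/m$ on $\mathcal M(0)$.*

Hence QRGMM is suboptimal by a power of $n$ for every $r\ge2$ and every $d$. This procedure serves only as a comparison. We do not claim that its rate is optimal or that it is efficient to compute.

## 6. Conclusions

With polynomial bases, accurate quantile estimates can produce a much less accurate generated distribution. For one uniform covariate, we determined the worst-case loss up to logarithms, for both sampling error and misspecification. Neither refining the grid nor rearranging the fits removes it. For several covariates, the exact exponent remains open between $1/(r+3)$ and $1/(2k+2)$. We also do not know whether the logarithmic factors are needed.

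## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Angrist J, Chernozhukov V, Fernández-Val I (2006) Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica* 74:539–563.

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* 9:323–375.

Brudnyi YA, Ganzburg MI (1973) On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7:345–356.

Chernozhukov V, Fernández-Val I, Galichon A (2010) Quantile and probability curves without crossing. *Econometrica* 78:1093–1125.

Duchi J (2025) A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Dümbgen L, Johns RB (2004) Confidence bands for isotonic median curves using sign tests. *J. Comput. Graph. Statist.* 13:519–533.

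Hong LJ, Hou Y, Zhang Q, Zhang X (2023) Learning to simulate: Generative metamodeling via quantile regression. arXiv:2311.17797.

Knight K (1998) Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26:755–770.

Liang Z, Zhang Q (2026) E-QRGMM: Efficient generative metamodeling for covariate-dependent uncertainty quantification. arXiv:2601.19256.

Rousseeuw PJ, Hubert M (1999) Regression depth. *J. Amer. Statist. Assoc.* 94:388–402.

Schmidt-Hieber J, Zamolodtchikov P (2024) Generative modelling via quantile regression. arXiv:2409.04231.

Szegő G (1975) *Orthogonal Polynomials*, 4th ed. (American Mathematical Society).

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

---

# Supplementary Materials

We use two facts about a nonzero $\varphi\in\mathcal P_r$:
$$|\{|\varphi|\ge\|\varphi\|/2\}|\ge c_0,\qquad |\{|\varphi|\le u\|\varphi\|\}|\le Cu^{1/r}\quad(u>0).\tag{EC.1}$$
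The first holds because $\|\nabla\varphi\|\le C\|\varphi\|$. The second is the Remez inequality of Brudnyi and Ganzburg (1973).

## EC.1. Proofs for Section 2

### Proof of Lemma 1

The sets $\{y\le f(x)\}$, $f\in\mathcal P_r$, form a VC class. The functions indexing $Z_n$ are therefore bounded and have polynomial uniform covering numbers. Such a class is Donsker and satisfies $\mathbb E\sup|Z_n|\le Cn^{-1/2}$, uniformly in $P$ (van der Vaart and Wellner 1996, Theorems 2.5.2 and 2.14.1).

Given the covariates, the outputs are independent and atomless. Almost surely, then, no member of $\mathcal P_r$ interpolates $p+1$ observations. The subgradient condition for the pinball loss gives
$$\big|P_n[\varphi(X)(\mathbb I\{Y\le\tilde Q(\tau|X)\}-\tau)]\big|\le p\|\varphi\|/n,$$
which is the stated inequality. Replacing $F$ by $F_Q$ changes the integral by at most $\eta\|\varphi\|$. ∎

### Proof of Lemma 2

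Take $a_0=3/c_0$. If the conclusion fails, then $|g_\tau|>a$ wherever $|\Delta_\tau|\ge\|\Delta_\tau\|/2$. Since $\Delta_\tau g_\tau\ge0$, we get
$$\int\Delta_\tau g_\tau\ge c_0a\|\Delta_\tau\|/2>\delta\|\Delta_\tau\|,$$
contradicting (1). ∎

### Proof of Lemma 3

(a) On each cell $[j/m,(j+1)/m)$, $\hat Q$ is a convex combination of the fitted values at the cell's grid endpoints. The cells meeting $[0,w)$ have total length at most $w+1/m$. Any other cell can contribute to $\hat F(y|x)$ only if it has an exceptional endpoint, and there are at most $2b$ such cells. With rearrangement, at most $mw+b$ fitted values are $\le y$, so $\hat F(y|x)\le w+(b+1)/m$.

(b) Let $v=F_Q(y|x)$. A nonexceptional fit exceeds $y$ if $\tau_j>v+\varepsilon$, and is below $y$ if $\tau_j<v-\varepsilon$. Apply (a) with $w\downarrow v+\varepsilon$. For the other direction, apply it after reflecting both levels and outputs.

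(c) The generated law has an atom of mass at least $1/m$, whereas $F_Q$ is continuous. ∎

## EC.2. Proofs for Section 3

### Proof of Lemma 4

Lemma 2 and the Lipschitz property give
$$\|\Delta_\tau\|\le C\delta\qquad(a_0\delta<\tau<1-a_0\delta).\tag{EC.2}$$
Fix $\tau$ with $|\tau-\tau^*|\le\rho$ and drop the subscript. Use coordinates $(t,x')$, where $x'=(x_2,\dots,x_d)$. The range $T$ of $t$ satisfies $[-\rho,\rho]\subseteq T\subseteq[-1,1]$.

Let $\psi(t,z)=(t^N+z)^{1/N}-t$, using the real root. This function increases in $z$, and
$$|\psi(t,z)|\le2|z|^{1/N},\qquad \Big|\psi(t,z)-\frac{z}{Nt^{2k}}\Big|\le\frac{Cz^2}{|t|^{4k+1}}\quad(t\ne0).\tag{EC.3}$$
The second bound follows from $|(1+u)^{1/N}-1-u/N|\le Cu^2$, which holds for all real $u$. For small $\delta$, the level $\tau+\psi(t,\Delta)$ stays in $J$. Hence $g=\psi(t,\Delta)$.

Write
$$\Delta=L+t^kS,\qquad L=\sum_{j<k}L_j(x')t^j\in\mathcal P_r,\qquad S\in\mathcal P_{r-k}.$$
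All coefficients of $L$ and $S$ are $O(\delta)$. Define
$$H=\max\Big(h,\ \max_{j<k}\|L_j\|^{1/(N-j)}\Big).$$
Then $H\le C\delta^{1/N}\le\rho$, and
$$|L|\le CH^{k+2}(|t|+H)^{k-1}.\tag{EC.4}$$

**Step 1: $H\le Ch$.** Assume $H>h$. Set
$$\vartheta=\delta/H^{k+1}<1,\qquad g^\circ=\psi(t,t^kS),\qquad W=\{|t|\le H\}.$$
Some $j$ has $\|L_j\|=H^{N-j}$. Rescaling $t$ by $H$ and using equivalence of norms shows that $|L|\ge cH^N$ on a subset of $W$ of measure at least $cH$.

On $W$, the quantities $t^N$, $L$ and $t^kS$ are $O(H^N)$. So $\psi(t,\cdot)$ has slope at least $cH^{-2k}$ between $t^kS$ and $\Delta$. Since $L(g-g^\circ)\ge0$ everywhere,
$$\int L(g-g^\circ)\ge cH^{2k+3}.\tag{EC.5}$$

We next bound this integral from above. By (1) and (EC.4),
$$\Big|\int Lg\Big|\le C\delta H^{k+2}=C\vartheta H^{2k+3}.$$
On $W$, (EC.3) gives $|g^\circ|\le C\vartheta^{1/N}H$, so $|\int_WLg^\circ|\le C\vartheta^{1/N}H^{2k+3}$. Off $W$, it gives
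$$g^\circ=\frac{S}{Nt^k}+O(\delta^2|t|^{-2k-1}).$$
By (EC.4), the remainder contributes at most $C\delta^2H=C\vartheta^2H^{2k+3}$.

The product $LS/t^k$ is a finite sum of terms $L_j(x')S_l(x')t^{j+l-k}$, with $j<k$, $l\ge0$ and $\|S_l\|\le C\delta$. For each term,
$$\Big|\int_{T\setminus[-H,H]}t^{j+l-k}\,dt\Big|\le CH^{j-k+1}.$$
This is immediate unless the exponent is $-1$. In that case, the contributions from $[-\rho,-H]$ and $[H,\rho]$ cancel, leaving $O(1)$. Each term therefore contributes at most $C\delta H^{k+2}=C\vartheta H^{2k+3}$.

Comparison with (EC.5) yields $c\le C\vartheta^{1/N}$. Thus $H\le Ch$.

**Step 2: the expansion.** We now have $|L|\le C\delta h(|t|+h)^{k-1}$ and $|\Delta|\le C\delta(|t|+h)^k$. For $|t|\le h$, the first bound in (EC.3) gives $|g|\le Ch$, and (3) follows. For $|t|>h$, the second gives
$$Nt^kg=S+L/t^k+O(\delta^2|t|^{-k-1})=S+O(\delta h/|t|).$$
This proves (3) and also $|g|\le C\delta/h^k=Ch$. ∎

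### Proof of Proposition 1

Multiplying the expansion (3) by $K$ and integrating gives
$$S_\tau(x^*)=N\int t^kKg_\tau+O(\delta h\log(1/h)).$$
The polynomial $t^kK-\varphi^*\in\mathcal P_r$ has norm at most $C|\tau-\tau^*|$. By (1) and $N\ge3$, we obtain $S_\tau(x^*)\ge2\theta\delta$ for $|\tau-\tau^*|\le\delta^{1/N}$ and small $\delta$.

At $x^*$ we have $t=\tau-\tau^*$, and $h=o(\delta^{1/N})$. By Lemma 4, we may fix $\Lambda\ge1$ so large that $\|g_\tau\|<\Lambda h$ for $|\tau-\tau^*|\le\rho$, and $Nt^kg_\tau(x^*)\ge\theta\delta$ for $t\in[\Lambda h,3\Lambda h]$. On the latter range,
$$g_\tau(x^*)\ge2c_1h,\qquad c_1=\frac{\theta}{2N(3\Lambda)^k}.$$

Put $v=\tau^*+2\Lambda h$ and $y=Q(v|x^*)$. We claim that $\tilde Q(\tau|x^*)>y$ for every $\tau\in[v-c_1h,\,1-a_0\delta)$.

- If $\tau\le\tau^*+3\Lambda h$, then $\tau+g_\tau(x^*)\ge v+c_1h$.
- If $\tau^*+3\Lambda h<\tau\le\tau^*+\rho$, then $\tau+g_\tau(x^*)>\tau-\Lambda h>v$.
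- If $\tau>\tau^*+\rho$, then $Q(\tau|x^*)-y\ge\rho^N-(2\Lambda h)^N$, which exceeds the bound in (EC.2).

At most $a_0\delta m$ grid levels are $\ge1-a_0\delta$. Lemma 3(a) therefore gives
$$F_Q(y|x^*)-\hat F(y|x^*)\ge c_1h-2a_0\delta-1/m.$$
Since $\delta=o(h)$, this proves the result when $1/m\le c_1h/2$. Otherwise apply Lemma 3(c). ∎

### Proof of Theorem 1

By Lemma 1, choose a constant $\Gamma$ such that $\mathbb P(\zeta_n>\delta)\le1/8$ for $\delta=\Gamma n^{-1/2}$. On $\{\zeta_n\le\delta\}$, Lemma 4 gives $\|\tau+g_\tau-\tau^*\|=o(1)$, uniformly over $|\tau-\tau^*|\le\delta^{1/N}$.

For these levels, the functions indexing $Z_n(\varphi^*,\tilde Q(\tau|\cdot),\tau)$ are thus within $o(1)$ in $L^2(P)$ of the one indexing $Z_n(\varphi^*,Q(\tau^*|\cdot),\tau^*)$. Donsker classes are asymptotically equicontinuous. Hence, on that event and uniformly over these levels,
$$\sqrt n\int\varphi^*g_\tau=\sqrt n\,Z_n(\varphi^*,Q(\tau^*|\cdot),\tau^*)+o_{\mathbb P}(1).$$

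The leading term converges to a centered normal law with variance $s^2=\tau^*(1-\tau^*)\int(\varphi^*)^2>0$. It exceeds $s/2$ with limiting probability greater than $0.3$. So Proposition 1 applies with $\theta=\min(1,s/(4\Gamma))$, with asymptotic probability at least $0.3-1/8>1/8$. The assertion about $R_{n,m}$ follows from Fatou's lemma in $x^*$. ∎

### Proof of Theorem 2

**Construction.** For $i\ge1$, let
$$J_i=(\alpha_i,\beta_i)=\Big(1-\frac1{2i},\,1-\frac1{2i+1}\Big),\qquad\gamma_i=\beta_i-\alpha_i.$$
On the closure of $J_i$, set $q_0(\tau,x)=N(\tau-\alpha_i-\gamma_ix_1)^{2k}$. Interpolate linearly in $\tau$ between consecutive intervals, and extend constantly in $\tau$ to $(0,1/2]$. Then $0\le q_0\le N$, and $q_0>0$ strictly between consecutive intervals.

Let $w$ be a continuous probability density that is positive exactly on $(0,1/2)$. Given $0\le\epsilon_i\le2^{-i}$, define $Q(\tau|x)=\int_0^\tau q(u,x)\,du$, where
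$$q(\tau,x)=q_0(\tau,x)+w(\tau)\Big(N+1-\int_0^1q_0(u,x)\,du\Big)+\sum_i\epsilon_i(\beta_i-\tau)_+.$$
The function $q$ is bounded, continuous and nonnegative, and its zeros in $\tau$ are isolated. So $Q$ is a Lipschitz model with conditional densities. Its support is a bounded interval that does not depend on $x$.

If all $\epsilon_i>0$, then $f(Q(\tau|x)|x)=1/q(\tau,x)$ is continuous and positive on $(0,1)\times\mathcal X$. The three assumptions hold, the last by the uniform strong law of large numbers. If instead $\epsilon_l=0$ for all $l\ge i$, then $Q$ has a moving pinch on $J_i$.

**Continuity.** Convergence of $(\epsilon_i)$ in $\ell^1$ gives uniform convergence of $q$. The conditional densities then converge almost everywhere on the limiting support. By Scheffé's lemma and dominated convergence, the $x$-averaged total variation distance $\mathrm{TV}$ tends to zero. Moreover, for all $m$,
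$$|R_{n,m}(F)-R_{n,m}(F')|\le(n+1)\,\mathrm{TV}(F,F').$$

**Choice of the $\epsilon_i$.** Suppose $\epsilon_1,\dots,\epsilon_{i-1}>0$ have been chosen. Let $F_i$ be the simulator with all later terms equal to zero. Theorem 1 gives $n_i>n_{i-1}$ such that
$$\inf_mR_{n_i,m}(F_i)\ge2\omega_{n_i}n_i^{-1/(2k+2)}.$$
By continuity, there is $b_i\in(0,1]$ such that this inequality persists without the factor $2$ whenever $\epsilon_l\le2^{-l}b_i$ for all $l\ge i$. Set $\epsilon_i=2^{-i}\min_{l\le i}b_l$ and continue. The final simulator satisfies the bound at every $n_i$. ∎

### Proof of Theorem 3

Take $Q=Q_0$. Let $\chi=\varphi^*/\|\varphi^*\|$, computed with $x^*$ at the center of the cube, and define
$$F=F_Q-\eta\,\chi(x)F_Q(1-F_Q).$$
For $\eta\le1$, this is a continuous conditional distribution function in $\mathcal M(\eta)$. Since $\varphi^*$ depends continuously on $x^*$, we have $\int\varphi^*\chi\ge c$ for all $x^*$ in a small closed ball around the center.

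Suppose $\zeta_n\le\epsilon\eta$, where $\epsilon\le1$ is a small constant. The fits are then $\delta$-balanced with $\delta=2\eta$. Lemma 1 gives
$$\int\varphi^*g_\tau\ge\eta\int\varphi^*\chi\,(\tau+g_\tau)(1-\tau-g_\tau)-\epsilon\eta\|\varphi^*\|.$$
By Lemma 4, $\tau+g_\tau\to\tau^*$ uniformly over $|\tau-\tau^*|\le\delta^{1/N}$ as $\eta\to0$. For small $\epsilon$ and $\eta_0$, the right side is therefore at least $c\eta$, uniformly on the ball. Proposition 1 gives $D_{n,m}(x^*)\ge c\eta^{1/(k+1)}-\eta$ there.

For a large constant $\Gamma'$, the event $\{\zeta_n\le\epsilon\eta\}$ has probability at least $1/2$ whenever $\eta\ge\Gamma'n^{-1/2}$. This proves the theorem in that range. For smaller $\eta$, apply Theorem 1 to $F_{Q_0}\in\mathcal M(\eta)$. ∎

## EC.3. Proofs for Section 4

We first prove a convex-body version of the elliptical potential argument used for linear bandits (see Abbasi-Yadkori et al. 2011).

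**Lemma EC.1.** *Let $q_1,\dots,q_M\in\mathcal P_r$ be positive on $\mathcal X$. Let $T_i=\sum_{l\ge i}q_l$ and $\theta>0$. Then*
$$\sum_i\Big\|\frac{q_i}{T_i+\theta}\Big\|\le p\log(1+\|T_1\|/\theta).$$

*Proof.* With $T_{M+1}=0$, put
$$\mathcal K_i=\{\varphi\in\mathcal P_r:|\varphi|\le T_i+\theta\},\qquad t_i=\|q_i/(T_{i+1}+\theta)\|.$$
Each chord of the convex body $\mathcal K_{i+1}$ parallel to $q_i$ has length at most $2/t_i$, in units of $q_i$. Adding the segment $[-q_i,q_i]$ lengthens each such chord by $2$, and the resulting body lies in $\mathcal K_i$. Therefore
$$\mathrm{vol}\,\mathcal K_i\ge(1+t_i)\,\mathrm{vol}\,\mathcal K_{i+1}.$$
Also, $\mathcal K_1\subseteq(1+\|T_1\|/\theta)\mathcal K_{M+1}$. The $i$th summand equals $t_i/(1+t_i)\le\log(1+t_i)$, so the result follows by telescoping. ∎

### Proof of Proposition 2

Let $a$ be the least multiple of $1/m$ with $a\ge a_0\delta$, so that $a\le C\delta$. Discard the at most $2am$ grid levels outside $(a,1-a)$. The remaining levels split into maximal arithmetic progressions with difference $2a$. It suffices to treat one progression $u_1<\dots<u_I$. It satisfies $u_1\le3a$ and $u_I\ge1-3a$.

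**Step 1: comparing increments across scales.** For $M\in\{1,2,4,\dots\}$, define
$$q_i=Q(u_i+a|\cdot)-Q(u_i-a|\cdot),\qquad S^\pm_{i,M}=\sum_{l=1}^Mq_{i\pm l}.$$
Whenever the indices in the sum lie in $\{1,\dots,I\}$,
$$\pm g_{u_i}(x)>(2M+1)a\quad\Longrightarrow\quad|\Delta_{u_i}(x)|>S^\pm_{i,M}(x).\tag{EC.6}$$
Call $(i,M)$ *tame* if, for both signs, $1\le i\pm M\le I$ and $\|S^\pm_{i,M}\|\le\delta^{-r}\|q_i\|$. For tame pairs, set
$$\ell_{i,M}=\max_\pm\Big\|\frac{q_i}{q_i+S^\pm_{i,M}+\delta^r\|q_i\|}\Big\|.$$
Let $\lambda_i=1+\sum_M M\ell_{i,M}$, where the sum is over $M$ such that $(i,M)$ is tame.

Fix $M$ and cut $\{1,\dots,I\}$ into $\lceil I/M\rceil$ blocks of at most $M$ consecutive indices. Let $T$ be the sum of the $q_l$ in one block. If $i$ is in this block and $(i,M)$ is tame, then $\|T\|\le3\delta^{-r}\|q_i\|$. Hence
$$\delta^r\|q_i\|\ge\theta:=\delta^{2r}\|T\|/3.$$
Apply Lemma EC.1 to the block in both orders. The sum of $\ell_{i,M}$ over its tame indices is at most $C\log(1/\delta)$. Tame pairs have $M<I\le1/\delta$, so summing over blocks and over $M$ gives
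$$\sum_i\lambda_i\le CI\log^2(1/\delta).\tag{EC.7}$$

**Step 2: the one-sided bound.** Fix $i$. Write $g=g_{u_i}$, $\Delta=\Delta_{u_i}$ and $q=q_i$, and rescale the outputs so that $\|q\|=1$. Lemma 2 gives $\|\Delta\|\le2$.

Let $M_0$ be the least power of two for which $(i,M_0)$ is not tame, and put $s=(2M_0+1)a$. By symmetry, assume that tameness fails for the minus sign. If $i-M_0<1$, then $u_i\le s$, so $g\ge-s$. Otherwise $\|S^-_{i,M_0}\|>\delta^{-r}$, and (EC.6) and (EC.1) give $|\{g<-s\}|\le C\delta$. In either case,
$$E=\{g<-s\}\cup\{q<\delta^r\}\qquad\text{satisfies}\qquad|E|\le C\delta.$$

**Step 3: condition (C2).** Consider $x\notin E$ and put $v=\min(|g(x)|,s)$. If $v>3a$, take the largest power of two $M$ with $(2M+1)a<v$. Then $M<M_0$, so $(i,M)$ is tame. Also $v\le5Ma$, and (EC.6) gives $q\le\ell_{i,M}(2q+|\Delta|)$ at $x$. Hence
$$vq\le b(q+|\Delta|),\qquad b:=10a\lambda_i.\tag{EC.8}$$
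This inequality also holds when $v\le3a$.

If $s\le2b$, then $\int|g|\le|\int g|+2\int g_-\le Cb$, and we take $g'=0$. Otherwise, obtain $g'$ by setting $g$ to zero on $E\cup\{|g|<2b\}$. Then $\int|g-g'|\le Cb$ and $g'\ge-s$. By (EC.8), $\min(|g'|,s)q\le2b|\Delta|$.

In both cases, (1) shows that $g'$ is $\kappa$-controlled with $\kappa=C\delta\lambda_i$. Now apply (EC.7). ∎

### Proof of Proposition 3

Negating $g$ and $\Delta$ if necessary, assume $g\ge-s$.

**Part (a).** Let $\nu=2/(r+1)<1$. We may assume $\varepsilon\ge\kappa$. Conditions (C1) and (C2) give
$$\int\min(|g|,s)|g|\,q\le\kappa\int\Delta g\le2\kappa^2.$$
By (EC.1), $\int_Aq\ge c|A|^{r+1}$ for every measurable $A$. This proves the tail bound for every threshold at most $s$.

If $\varepsilon>s$, integrate that bound over thresholds in $(0,s)$ to get $\int g_-\le C\kappa^\nu s^{1-\nu}$. Then
$$\int|g|\le\kappa+2\int g_-\le C\kappa^\nu\varepsilon^{1-\nu},$$
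and Markov's inequality completes the proof.

**Part (b), Step 1: locating the pinches.** The Markov–Lukács theorem represents a polynomial of degree at most $2k+1$ that is nonnegative on $[0,1]$ as
$$q=xA_1^2+(1-x)A_2^2,\qquad\deg A_i\le k.$$
See Szegő (1975, Theorem 1.21.1); degrees below $2k+1$ follow by a limit. Some $A_i$ has $\|A_i\|\ge1$, and $q\ge\sigma A_i^2$.

Let $w$ be a complex root of $A_i$ and let $z$ be the nearest point of $[0,1]$. For $x\in[0,1]$, we have $|x-w|\ge\max(|x-z|,|z-w|)$. Therefore
$$2|x-w|\ge|x-z|(1+|z-w|)\ge|x-z|\sup_{u\in[0,1]}|u-w|.$$
Multiply over the roots, adding factors $x$ if there are fewer than $k$. This gives a monic polynomial $P$ of degree $k$, with roots $z_1,\dots,z_k\in[0,1]$, such that $q\ge4^{-k}\sigma P^2$. After replacing $\kappa$ by $4^k\kappa$,
$$\min(|g|,s)\,\sigma P^2\le\kappa|\Delta|.\tag{EC.9}$$

**Step 2: the test function.** Divide to obtain $\Delta=L+PS$, where $\deg L<k$ and $\|S\|\le C_1$ for a constant $C_1\ge1$. Set
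$$\beta=\kappa/s,\qquad b=\sigma|P|+\beta,\qquad C_2=(C_1+1)^2,\qquad\varphi=\sigma L+C_2\beta.$$
Then $\deg\varphi\le k+1\le r$ and $|\varphi-\sigma\Delta|\le C_2b$. With $C_3=4(C_2+1)$, we claim that
$$|g|>C_3\kappa/b\quad\Longrightarrow\quad\operatorname{sign}(g)\,\varphi\ge b.\tag{EC.10}$$

If $g>s$, then (EC.9) gives $\sigma\Delta\ge(\sigma P)^2/\beta$. Hence
$$\varphi\ge(\sigma P)^2/\beta-C_1\sigma|P|+C_2\beta\ge b.$$
Otherwise $|g|\le s$. The hypothesis then gives $b>C_3\beta$, so $\sigma|P|\ge b/2$. By (EC.9),
$$\sigma|\Delta|\ge|g|(\sigma P)^2/\kappa\ge(C_2+1)b,$$
which proves (EC.10).

Where $\varphi g<0$, (EC.10) forces $|g|\le C_3\kappa/b$. There we also have $\varphi\Delta\le0$, so $|\varphi|\le C_2b$. Applying (C1) to $\varphi$ therefore yields
$$\int(\varphi g)_+\le\kappa\|\varphi\|+C\kappa\int\min\Big(1,\frac{|L|+\beta/\sigma}{|P|}\Big).\tag{EC.11}$$

**Step 3: the left side of (EC.11).** Remove from $\{\sigma|g|>\varepsilon\}$ all points within $h/(4k)$ of a root of $P$. The remaining set $A$ has measure at least $h/2$, and $|P|\ge ch^k$ on it.

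If $|g|\le C_3\kappa/b$ at some point of $A$, then $\varepsilon|P|\le C_3\kappa$ there, and we are done. Otherwise (EC.10) applies throughout $A$. Define
$$W=|L|+|P|+\beta/\sigma,\qquad B=h^{-k}\int_AW.$$
We have $0<B<\infty$, since $\sigma>\varepsilon$ on $A$. On $A$, $\sigma W\le|\varphi|+(C_2+1)b\le C|\varphi|$. Thus
$$\int(\varphi g)_+\ge c\,\varepsilon h^kB.\tag{EC.12}$$

**Step 4: the right side of (EC.11).** By Markov's inequality, $W\le4Bh^{k-1}$ on a subset of $A$ of measure at least $h/4$. Choose points $\xi_1,\dots,\xi_k$ in this subset that are pairwise at least $h/(8k)$ apart. Let $H\ge h/(4k)$ be the diameter of $\{\xi_i\}\cup\{z_l\}$.

Some pair satisfies $|\xi_i-z_l|\ge H/2$. Hence $4Bh^{k-1}\ge|P(\xi_i)|\ge cHh^{k-1}$, and $H\le CB$. Lagrange interpolation and the bound on $W(\xi_1)$ give
$$|L(x)|\le CB(|x-\xi_1|+H)^{k-1},\qquad\beta\le4Bh^{k-1}\sigma(\xi_1).$$
In particular, $\|\varphi\|\le CB$.

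When $|x-\xi_1|\ge2H$, we have $|P(x)|\ge c|x-\xi_1|^k$ and $h\le C|x-\xi_1|$. Since $\sigma(\xi_1)\le\sigma(x)+|x-\xi_1|$, it follows that
$$\frac{|L(x)|+\beta/\sigma(x)}{|P(x)|}\le CB\Big(\frac1{|x-\xi_1|}+\frac1{\sigma(x)}\Big).$$
On $\{|x-\xi_1|<2H\}\cup\{\sigma<H\}$, bound the integrand in (EC.11) by $1$. This set has measure at most $CH\le CB$. Elsewhere use the last display.

The right side of (EC.11) is then at most $C\kappa B\log(e/h)$. Compare with (EC.12) and cancel $B$. ∎

### Proof of Theorem 4

By Lemma 1, the fits are $\delta$-balanced with $\delta=\zeta_n+e_n\ge1/m$. Suppose first that $\delta$ is below a small constant. Put $\lambda=\log(e/\delta)\le C\mathcal L$.

Let $d=1$ and $\delta\le\varepsilon\le1$. For each index retained in Proposition 2, Markov's inequality and Proposition 3(b) give
$$|\{\sigma|g_{\tau_j}|>2\varepsilon\}|\le|\{\sigma|g'_j|>\varepsilon\}|+\min(1,\kappa_j/\varepsilon)\le\delta+C(\kappa_j\lambda/\varepsilon)^{1/k}.$$
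Apply Lemma 3(b) at $x$ with tolerance $\min(1,2\varepsilon/\sigma(x))$, and integrate. Jensen's inequality over $j$ yields
$$\int D_{n,m}\le\eta+C\delta+C\varepsilon\lambda+C(\delta\lambda^3/\varepsilon)^{1/k}.$$
Choosing $\varepsilon=\lambda^{-1}(\delta\lambda^4)^{1/(k+1)}$ bounds this by $C\delta^{1/(k+1)}\mathcal L^2$.

For general $d$, use the constant tolerance $2\varepsilon$ and Proposition 3(a) to obtain
$$\int D_{n,m}\le\eta+C\delta+2\varepsilon+C(\delta\lambda^2/\varepsilon)^{2/(r+1)}.$$
Choosing $\varepsilon=(\delta\lambda^2)^{2/(r+3)}$ bounds this by $C\delta^{2/(r+3)}\mathcal L$.

Both final bounds hold trivially when $\delta$ is not small, because $D_{n,m}\le1$. Take expectations, using concavity and $\mathbb E\delta\le Ce_n$. Corollary 1 follows by combining the result with Theorem 3. ∎

## EC.4. Proof of Proposition 4

We use the relative VC inequality (Boucheron et al. 2005, Theorem 5.1). For a class of sets of VC dimension $V$, with probability at least $1-1/n$, every member $E$ satisfies
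$$|P_n(E)-P(E)|\le C_V\Big(\sqrt{P(E)\log n/n}+\log n/n\Big).$$
Apply it to the sets $\{\varphi(x)>0\}$ and $\{\varphi(x)>0,\ y\le f(x)\}$, where $\varphi,f\in\mathcal P_r$.

For large $C_*$, on this event, $Q(\tau_j|\cdot)$ satisfies (4). Moreover, every $f$ satisfying (4) has a level error $g$ with $|\int_Ag|\le2t_n(A)$ for all the sets $A$ in (4).

Let $0<\varepsilon\le1$. The set $\{g>\varepsilon\}$ is either empty or equal to $\{f-Q(\tau_j+\varepsilon|\cdot)>0\}$, so it is one of these sets. It therefore satisfies $\varepsilon|A|\le2t_n(A)$, which gives $|A|\le C\log n/(n\varepsilon^2)$. The same holds for $\{g<-\varepsilon\}$.

By Lemma 3(b), the risk is at most
$$\varepsilon+\frac{C\log n}{n\varepsilon^2}+\frac1m+\frac1n.$$
Take $\varepsilon=(\log n/n)^{1/3}$. ∎
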